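\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\wl}{\underline w}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}

\title{Implicit Volume Minimization by a Scaled Randomized Row-Action Method in the Small-Stepsize Limit}
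\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplex-structured matrix factorization $X\approx WH$ generally has a continuum of minimizers, and a volume term is usually added to select one. We show that the noise of a randomized row-action method can make this selection with no such term. The method alternates single-entry proximal steps in a scaled quadratic geometry. We assume a spectral gap and balanced oracle noise, and we give a balanced oracle for every data matrix. First let $W$ be unconstrained, and start below an explicit error threshold. As the stepsizes and then the inverse of the rescaled time tend to zero, the law of the simplex converges to $\vol(W)^{-\beta}\,dW$ on the optimal factorizations. The exponent $\beta$ is an explicit function of the dimensions and the stepsize ratio, and we require $\beta>2r-1$, where $r$ is the rank. With high probability the logarithm of the limiting volume is within $O(r^2\log\beta/(\beta-2r+1))$ of its \emph{global} minimum. If the fitted matrix has a sufficiently scattered factorization, that factorization is recovered as $\beta\to\infty$. With a lower bound on $W$, the same law holds on a connected component of the optimal set, under attainability of the PCA error, a constraint qualification and a start near that set. The results are asymptotic and give no general bound on the mixing time.
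\end{abstract}

\section{Introduction}
Given $X\in\RR^{m\times n}$ and a rank $2\le r\le\min\{m,n\}$, simplex-structured matrix factorization solves
\begin{equation}\label{eq:model}
\min_{W\in\RR^{m\times r},\,H\in\RR^{r\times n}} L(W,H):=\tfrac12\|X-WH\|_F^2
\quad\text{subject to}\quad W\ge\wl,\quad H\ge0,\quad \one^\top H=\one^\top .
\end{equation}
The scalar floor $\wl=0$ gives simplex-structured nonnegative matrix factorization (NMF). The choice $\wl=-\infty$ leaves $W$ free, and is the usual setting of minimum-volume identifiability \cite{FMHS,BGS}.

Solving \eqref{eq:model} does not identify the factors. The columns of $W$ span a simplex, and all feasible simplices that enclose the fitted data have the same error. The standard remedy is to look for the smallest one \cite{Craig,Gillis}.

Leplat, Dong, and Yin \cite{LDY} applied alternating randomized row-action steps to \eqref{eq:model} without a volume term. They obtained interpretable factors, and noted that their convex theory does not cover the alternating scheme. In that theory, the noise of a constant stepsize is an error term. On a continuum of minimizers it has a second effect: it keeps moving the iterates after the data have been fitted. We ask which factorization it selects.

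We answer this question exactly for one realization of their primal row step. Let $\eta_H$ and $\eta_W$ be the stepsizes of the two blocks. Under the assumptions listed below, the long-run law on the optimal factorizations is
\begin{equation}\label{eq:beta}
\pi(dW)\propto\vol(W)^{-\beta}\,dW,\qquad
\beta=r+\frac{\eta_H+\eta_W}{2\eta_H\eta_W}\Bigl[(n-r-1)\eta_H-(m-r)\eta_W\Bigr].
\end{equation}
Noise in $H$ shrinks the simplex, and noise in $W$ expands it. The stepsize ratio sets the balance between the two. Equal stepsizes give $\beta=n-m+r-1$, which is already large when there are many more data points than features.

\paragraph{Contribution and outline}
All results assume a gap in the singular values of the centered data and a balanced oracle (Assumptions~\ref{ass:data} and~\ref{ass:oracle}). The stepsizes tend to zero first, at a fixed ratio, and the rescaled time tends to infinity afterwards.
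\begin{enumerate}
\item We prove that the iterates converge to a reflected diffusion on the optimal set, and that its law converges to \eqref{eq:beta} on the connected component that is reached (Theorem~\ref{thm:law}). The start must be one from which the noise-free flow fits the data, and \eqref{eq:beta} must be normalizable. A finite floor also requires attainability of the PCA error and a constraint qualification.
\item For free $W$, $\beta>2r-1$ and every start below an explicit error threshold, we bound the distance to the global minimum volume (Theorem~\ref{thm:global}). The bound depends only on $r$ and $\beta$, and it holds in the presence of spurious local minima.
\item In the same setting, with $n\ge r+2$, a sufficiently scattered factorization of the fitted matrix is recovered as $\eta_W/\eta_H\to0$ (Corollary~\ref{cor:recovery}). If it is separable, and the start is an optimal pair with less than twice the minimum volume, then $O(1/(\eta_H\eta_W))$ steps suffice (Proposition~\ref{prop:separable}).
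\end{enumerate}
Our geometry is quadratic, so the results do not cover the entropic updates used in the experiment of \cite{LDY}.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} describes the optimal set and the tools for reflection. Section~\ref{sec:method} defines the method, and Section~\ref{sec:theory} analyzes it. The appendices contain the technical proofs.

\section{Related work and positioning}\label{sec:related}
\subsection{Row-action methods}
On inconsistent systems, randomized Kaczmarz reaches a neighborhood of the solution whose size depends on the noise \cite{Needell}. The framework of \cite{LDY} gives bounds of this type with constraints and Bregman geometry, and proposes row-action steps as inner solvers for factorization. The metric that we use is that of scaled gradient methods for unconstrained low-rank problems \cite{MS,TMC}.

\subsection{Minimum-volume factorization}
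The minimum-volume simplex identifies the factors under the sufficiently scattered condition \cite{FMHS,Lin}, and is robust to noise under a quantitative form of that condition \cite{BGS}. Computing it is NP-hard in general \cite{Packer}. Existing algorithms, including stochastic ones \cite{LGZ}, put the volume in the objective. Maximum-volume bases have also been proposed \cite{QCH}.

The closest idea comes from statistics. A uniform prior on the columns of $H$ gives the noiseless likelihood $\vol(W)^{-n}$. This was observed by Bioucas-Dias and by Dobigeon et al.\ \cite{Dobigeon}, and developed by Wu et al.\ \cite{PRISM}.

\subsection{Noise along a manifold of minimizers}
Katzenberger \cite{Katz} derived the diffusion limit of a process that is forced onto a manifold by a strong drift. Li, Wang, and Arora \cite{LWA} used it to describe the implicit bias of stochastic gradient descent; see also \cite{SSP}. We use their device of following the limit point of the noise-free flow. Noise-driven motion along symmetries is studied in \cite{Ziyin}, and orbit volumes appear for Langevin dynamics with projected noise in \cite{MSV}. These works have no inequality constraints. Our estimates for reflection follow ideas of \cite{LS,Saisho}.

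\subsection{Positioning of the present work}
To our knowledge, no unpenalized stochastic gradient or row-action method for \eqref{eq:model} was known to minimize the volume or to identify sufficiently scattered factors. Our method has no prior and no sampling correction, and its two blocks run at different noise levels. The power law \eqref{eq:beta} is therefore not built into it. It comes from an exact computation of the second-order drift. The constraints are equally important, since it is the reflection at $H\ge0$ that stops the simplex from collapsing.

\section{Preliminaries}\label{sec:prelim}
\subsection{The optimal factorizations}
Put $d=r-1$ and $\mu=X\one/n$. Write $X-\mu\one^\top=\sum_i\sigma_iv_iq_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, padding with zeros. Here $v_1,\dots,v_m$ and $q_0=\one/\sqrt n,q_1,\dots,q_{n-1}$ are orthonormal bases. Let
\[
V=(v_1,\dots,v_d),\quad Y=V^\top(X-\mu\one^\top),\quad S=YY^\top,\quad \hat X=\mu\one^\top+VY,\quad R=X-\hat X .
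\]
Thus $\hat X$ is the PCA approximation and $S=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Set
\[
L^*=\tfrac12\|R\|_F^2,\qquad L^\sharp=L^*+\tfrac12(\sigma_d^2-\sigma_{d+1}^2).
\]
A tilde appends a row of ones to a matrix. We write $\vol(W)$ for the $d$-dimensional volume of the convex hull of the columns of $W$.

Let $\cU$ be the set of pairs $u=(W,H)$ with $\one^\top H=\one^\top$ and $\operatorname{rank}\tilde W=\operatorname{rank}H=r$. It is open in an affine space. If $\sigma_d>0$, the set $\cM=\{u\in\cU:WH=\hat X\}$ is parametrized by
\[
\iota(x)=(\mu\one^\top+Vx,\ \tilde x^{-1}\tilde Y),\qquad x\in O:=\{x\in\RR^{d\times r}:\det\tilde x\ne0\},
\]
and $\vol(x)=|\det\tilde x|/d!$. The constraint functions $c_a$ are the entries of $H$ and, if $\wl$ is finite, those of $W-\wl$. We also write $c_a(x)$ for $c_a(\iota(x))$, and put
\[
D=\{x\in O:c_a(x)\ge0\text{ for all }a\},\qquad D^\circ=\{x\in O:c_a(x)>0\text{ for all }a\}.
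\]
The Mangasarian--Fromovitz constraint qualification (MFCQ) holds at a feasible point if all active constraints have a positive derivative in some common direction.

\begin{assumption}[Data]\label{ass:data}
We have $\sigma_d>\sigma_{d+1}$. The set $D$ is nonempty and satisfies MFCQ at every point.
\end{assumption}

Under this assumption, $\iota(D)$ is the set of global minimizers of \eqref{eq:model}. The measure $dW$ in \eqref{eq:beta} is Lebesgue measure in the coordinate $x$. The next lemma is proved in Appendix~\ref{app:geometry}.

\begin{lemma}[Geometry of $D$]\label{lem:geometry}
Let $\sigma_d>\sigma_{d+1}$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:data} holds for $\wl=-\infty$. MFCQ fails for at most finitely many finite floors.
\item[(ii)] The sets $D\cap\{\|x\|_F\le N\}$ are compact. Under MFCQ, each component $D_0$ of $D$ is relatively open, and $D_0\cap D^\circ$ is connected, dense and of full measure in $D_0$.
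\item[(iii)] For $\wl=-\infty$, the set $D$ has two components, exchanged by swapping two columns.
\item[(iv)] For $\wl=-\infty$, the map $x\mapsto Q=\tilde x^{-1}$ sends $D$ onto the invertible matrices in the $dr$-dimensional polytope $\cP=\{Q:\one^\top Q=e_r^\top,\ Q\tilde Y\ge0\}$. It sends $\vol(x)^{-\beta}dx$ to a multiple of $|\det Q|^{\beta-2r+1}dQ$.
\end{enumerate}
\end{lemma}

\subsection{Reflected paths}\label{sec:reflect}
In this subsection $O$ is any open subset of a Euclidean space, the $c_a$ are finitely many smooth functions, and $D=\{c_a\ge0\text{ for all }a\}$ satisfies MFCQ. Let $\Gamma(x)$ be smooth, symmetric and positive definite, and put $\nu_a=\Gamma\nabla c_a$.

A right-continuous path $x$ with left limits is an \emph{$\eps$-reflection} of $y$ if
\[
x(t)=y(t)+\sum_a\int_{(0,t]}\nu_a'\,d\ell_a ,
\]
where each $\ell_a$ is nondecreasing from $0$ and the following conditions hold. The jumps of $x$ are at most $\eps$, and $c_a(x)\ge-\eps$ at all times. Moreover, $c_a(x)\le\eps$ and $|\nu_a'-\nu_a(x)|\le\eps$ hold $d\ell_a$-almost everywhere.

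\begin{lemma}[Oscillation bound]\label{lem:osc}
For each compact $K\subset O$ there are $C,\delta>0$ with the following property. Let $x$ be an $\eps$-reflection of $y$ with values in $K$. If $\omega:=\eps+\sup_{[s,t]}|y-y(s)|\le\delta$, then
\[
\sup_{[s,t]}|x-x(s)|+\sum_a\bigl(\ell_a(t)-\ell_a(s)\bigr)\le C\omega .
\]
Hence, if $\eps\to0$ and $y$ converges uniformly on $[0,T]$ to a continuous path, a subsequence of $(x,\ell)$ converges uniformly to a $0$-reflection of that path.
\end{lemma}

For smooth $b$ and $\Sigma$ and a standard Brownian motion $\mathcal B$, a solution of
\begin{equation}\label{eq:rsde}
dx=b(x)\,dt+\Sigma(x)\,d\mathcal B+\sum_a\nu_a(x)\,d\ell_a
\end{equation}
is an adapted $0$-reflection of $x(0)+\int b\,dt+\int\Sigma\,d\mathcal B$. It explodes when it leaves every compact subset of $O$.

\begin{lemma}[Uniqueness and stability]\label{lem:stable}
Solutions of \eqref{eq:rsde} are unique, pathwise and in law, up to explosion. Let $x^j$ be processes whose initial values converge in law to a point or random point of $D$. Suppose that, up to any fixed time and the exit from any compact set, $x^j$ is an $o(1)$-reflection of
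\[
x^j(0)+\int b(x^j)\,dt+M^j+o(1).
\]
Here $M^j$ is a martingale with uniformly vanishing jumps and bracket $\int\Sigma\Sigma^\top(x^j)\,dt+o(1)$, and the errors are uniform in time, in probability. Then \eqref{eq:rsde} has a solution with the limiting initial law, up to explosion. It does not explode if and only if, on each bounded interval, the $x^j$ stay in a compact set with probability arbitrarily close to one as $j\to\infty$. In that case $x^j$ converges to it in law, locally uniformly.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reflect}.

\section{The scaled row-action method}\label{sec:method}
\subsection{The algorithm}
Write $\eta_H=\eta$, $\eta_W=\kappa\eta$ and $\gamma=\kappa/(1+\kappa)$. Then \eqref{eq:beta} reads
\begin{equation}\label{eq:beta2}
\beta=r+\frac{n-r-1-\kappa(m-r)}{2\gamma}.
\end{equation}
With one factor fixed, each entry of $X$ is one row of a linear system for the other factor. The oracle draws $(i,j)$ with a fixed probability $p_{ij}>0$ and returns $\hat E=\hat e\,e_ie_j^\top/p_{ij}$, where $\hat e$ estimates entry $(i,j)$ of the residual $E=X-WH$.

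\begin{algorithm}[H]
\caption{Alternating scaled row-action method}\label{alg}
\begin{algorithmic}[1]
\Require a feasible pair $u_0=(W_0,H_0)\in\cU$, and $\eta,\kappa>0$
\For{$k=0,1,\dots$}
\State Draw $\hat E_k$ at $u_k=(W_k,H_k)$
\State $H_{k+1}\gets\argmin_{H\ge0,\ \one^\top H=\one^\top}\ -\eta\ip{W_k^\top\hat E_k}{H}+\tfrac12\|W_k(H-H_k)\|_F^2$
\State Draw $\hat E_k'$ at $u_{k+1/2}=(W_k,H_{k+1})$
\State $W_{k+1}\gets\argmin_{W\ge\wl}\ -\kappa\eta\ip{\hat E_k'H_{k+1}^\top}{W}+\tfrac12\|(W-W_k)H_{k+1}\|_F^2$
\EndFor
\end{algorithmic}
\end{algorithm}

Each half-step is the primal Bregman-proximal step of \cite{LDY} with a quadratic potential. It changes one column of $H$ or one row of $W$, through a quadratic program in $r$ variables. The Gram matrices $W^\top W$ and $HH^\top$ can be updated in $O(r^2)$ operations. We stop the method if it leaves $\cU$; this event has vanishing probability in all our limits.

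\subsection{Balanced oracles}
\begin{assumption}[Oracle]\label{ass:oracle}
Each call uses fresh randomness, and its law depends only on $WH$. The estimate $\hat e$ is bounded when $WH$ is bounded, and $\EE[\hat e\mid i,j]=E_{ij}$. The moment $\EE[\hat e^2\mid i,j]$ is continuous in $WH$. For some $\tau>0$, it equals $\tau p_{ij}$ at $WH=\hat X$.
\end{assumption}

We call the last condition \emph{balance}. It says that $\EE\ip{\hat E}{N}^2=\tau\|N\|_F^2$ for all $N$ at an optimal pair. It holds in three natural cases.
\begin{enumerate}
\item \emph{Residual-proportional sampling.} No entry of $R$ vanishes, $\hat e=E_{ij}$, and $p_{ij}=R_{ij}^2/\|R\|_F^2$. Row sampling is then the only source of noise.
\item \emph{Streaming observations.} We have $X=\hat X$, sampling is uniform, and each reading of an entry carries fresh bounded centered noise of a fixed positive variance.
\item \emph{Rounded residuals.} The matrix $X$ is arbitrary and sampling is uniform. The value $E_{ij}$ is rounded at random, without bias, to $\pm\max\{\bar e,|E_{ij}|\}$, for a constant $\bar e>\max_{i,j}|R_{ij}|$.
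\end{enumerate}

\subsection{The mean flow}
Give $\cU$ the metric
\[
|(\dot W,\dot H)|_u^2=\kappa^{-1}\|\dot WH\|_F^2+\|W\dot H\|_F^2 ,
\]
and write $\grad$ for the corresponding gradient. Let $P_u$ be the orthogonal projector onto $\{Wh:\one^\top h=0\}$. For $N\in\RR^{m\times n}$, define
\[
F_WN=(\kappa NH^\dagger,0),\qquad F_HN=(0,\dot H),\quad\text{where } W\dot H=P_uN,\ \ \one^\top\dot H=0 .
\]
Put $f_H=F_HE$ and $f_W=F_WE$. Then $f:=f_H+f_W=-\grad L$. The optimality conditions of the two half-steps are
\begin{equation}\label{eq:steps}
\begin{aligned}
u_{k+1/2}&=u_k+\eta f_H(u_k)+\eta\xi_k^H+\textstyle\sum_{a\text{ for }H}\lambda_{k,a}\grad c_a(u_k),\\
u_{k+1}&=u_{k+1/2}+\eta f_W(u_{k+1/2})+\eta\xi_k^W+\textstyle\sum_{a\text{ for }W}\lambda_{k,a}\grad c_a(u_{k+1/2}).
\end{aligned}
\end{equation}
Here $\xi_k^H=F_H(\hat E_k-E)$ and $\xi_k^W=F_W(\hat E_k'-E)$ are evaluated at $u_k$ and $u_{k+1/2}$, respectively. Each is centered given the past. The multipliers satisfy $\lambda_{k,a}\ge0$ and $\lambda_{k,a}c_a(u_{k+1})=0$.

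On compact subsets of $\cU$, the displacements are $O(\eta)$ by strong convexity. The active constraints are linearly independent on $\cU$, so the multipliers are $O(\eta)$ as well.

Both $F_HR$ and $F_WR$ vanish on $\cM$. With exact residuals in place of the oracle, every point of $\iota(D)$ would therefore be a fixed point, whatever its volume.

The noise-free limit of \eqref{eq:steps} is the projected flow
\begin{equation}\label{eq:flow}
\dot u=f(u)+\sum_a\dot\ell_a\grad c_a(u).
\end{equation}
By Lemmas~\ref{lem:osc} and~\ref{lem:stable}, it has a unique locally Lipschitz solution for as long as it stays in a compact subset of $\cU$. We call $u_0$ \emph{admissible} if this solution converges to a point of $\iota(D)$.

\section{Convergence analysis}\label{sec:theory}
Assumptions~\ref{ass:data} and~\ref{ass:oracle} are in force throughout. There are two time scales. The method fits the data on the scale $\eta^{-1}$, and moves along the optimal set on the scale $\eta^{-2}$. We treat them in this order and then draw the consequences for the volume.

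\subsection{The fitting phase}
\begin{proposition}[Admissible starts]\label{prop:admissible}
Every point of $\iota(D)$ has a neighborhood in which all feasible pairs are admissible and \eqref{eq:flow} satisfies $\dot L\le-c(L-L^*)$ for some $c>0$. If $\wl=-\infty$, every feasible pair with $L<L^\sharp$ is admissible.
\end{proposition}

When $X=\hat X$, the condition $L<L^\sharp$ says that the start fits better than the best model with $r-1$ vertices.

\begin{lemma}[The iterates stay optimal]\label{lem:stay}
Let $u_0$ be admissible, with limit $u_\infty$. There are integers $k_\eta=o(\eta^{-2})$ such that $u_{k_\eta}\to u_\infty$ in probability. Fix $T>0$ and a compact neighborhood $K\subset\cU$ of $u_\infty$. The maximum of $L(u_k)-L^*$ over $k_\eta\le k\le T\eta^{-2}$, up to the first exit from $K$ after $k_\eta$, tends to zero in probability.
\end{lemma}

The proofs are in Appendix~\ref{app:fit}.

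\subsection{Exact first- and second-order identities}
The function $L$ has a Hessian that is positive definite transversally to $\cM$ (Appendix~\ref{app:fit}). By a theorem of Falconer \cite{Falconer}, used in the same way in \cite{Katz,LWA}, the limit map of the \emph{unconstrained} flow $\dot u=f(u)$ is defined and $C^2$ near $\cM$. Write this map as $\iota\circ\phi$. Then $\phi\circ\iota$ is the identity and $D\phi\,f=0$. On $\cM$, the derivative of $\iota\circ\phi$ fixes the tangent space and annihilates the range of $Df$. Since $Df$ is self-adjoint there, this derivative is the orthogonal projection onto the tangent space in our metric.

For $(W,H)=\iota(x)$ and $\zeta\in\RR^{d\times r}$, put
\[
G(x)=(HH^\top)^{-1}=x^\top S^{-1}x+\one\one^\top/n,\qquad \Gamma(x)\zeta=\zeta G(x),\qquad \nu_a=\Gamma\nabla c_a .
\]

\begin{lemma}[Coefficients]\label{lem:coeff}
At $u=\iota(x)$ we have
\begin{equation}\label{eq:first}
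D\phi\,\grad c_a=\gamma\nu_a,\qquad D\phi\,F_WN=-D\phi\,F_HN=\gamma V^\top NH^\dagger .
\end{equation}
If $N$ runs over an orthonormal basis of $\RR^{m\times n}$, then
\begin{equation}\label{eq:second}
\frac12\sum_N\bigl(D^2\phi[F_HN,F_HN]+D^2\phi[F_WN,F_WN]\bigr)=-\gamma^2(\beta-r-1)S^{-1}x .
\end{equation}
\end{lemma}

\begin{proof}
The tangent vector $D\iota\,\zeta=(V\zeta,\dot H)$ satisfies $W\dot H=-V\zeta H$. Its squared norm is $\gamma^{-1}\|\zeta H\|_F^2=\gamma^{-1}\ip{\Gamma^{-1}\zeta}{\zeta}$. Its inner products with $\grad c_a$, $F_WN$ and $F_HN$ are $\ip{\nabla c_a}{\zeta}$, $\ip{V^\top NH^\top}{\zeta}$ and $-\ip{V^\top NH^\top}{\zeta}$. Orthogonal projection gives \eqref{eq:first}.

For \eqref{eq:second}, fix $x$ and use the affine coordinates $(A,z,B)\in\RR^{m\times d}\times\RR^m\times\RR^{d\times n}$ given by
\[
W=(\mu+z)\one^\top+Ax,\qquad H=\tilde x^{-1}\tilde B .
\]
The point $u$ is $(V,0,Y)$. The unconstrained flow is
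\[
\dot B=A^\dagger E,\qquad (\dot A,\dot z)=\kappa E\tilde B^\dagger,\qquad E=VY+R-AB-z\one^\top ,
\]
and $\phi=V^\top(A_\infty x+z_\infty\one^\top)$. The sum in \eqref{eq:second} does not depend on the basis, so take $N=v_iq_j^\top$.

The vector $F_HN$ changes $B$ by $e_iq_j^\top$ if $i\le d$, and is zero otherwise. The vector $F_WN$ changes $z$ by $\kappa v_i/\sqrt n$ if $j=0$, changes $A$ by $\kappa v_ie_j^\top/\sigma_j$ if $1\le j\le d$, and is zero otherwise. We compute $\phi$ along each of these lines. There are three cases.

\emph{Translations: $j=0$.} The family $A=V$, $B=Y+w\one^\top$, with $w$ and $z$ arbitrary, is invariant. On it, $\dot w=-w-V^\top z$ and $\dot z=-\kappa(Vw+z)$. The flow is linear, so the second derivative of $\phi$ vanishes.

\emph{Shears: $1\le i,j\le d$ and $i\ne j$.} Put $J=e_ie_j^\top$, so that $J^2=0$. The family $A=V(I+s_1J)$, $B=(I+s_2J)Y$, $z=0$ is invariant. On it, $\dot s_2=-(s_1+s_2)$ and $\dot s_1=\kappa\dot s_2$. Again the second derivative vanishes.

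\emph{Rank-one changes.} Each remaining line changes only the $l$th column $\mathbf a$ of $A$ or the $l$th row $\mathbf b^\top$ of $B$, for some $l\le d$. The vector $\mathbf a$ stays orthogonal to the other columns, and $\mathbf b$ stays orthogonal to $\one$ and the other rows. This family is invariant, and on it
\[
E=\sigma_lv_lq_l^\top+R-\mathbf a\mathbf b^\top,\qquad \dot{\mathbf a}=\kappa E\mathbf b/\|\mathbf b\|^2,\qquad \dot{\mathbf b}=E^\top\mathbf a/\|\mathbf a\|^2 .
\]
Hence $\log\|\mathbf a\|-\kappa\log\|\mathbf b\|$ is conserved. The limit is $\mathbf a=\theta v_l$, $\mathbf b=\sigma_lq_l/\theta$, and the conservation law gives
\[
\theta=\|\mathbf a(0)\|^{1-\gamma}\bigl(\|\mathbf b(0)\|/\sigma_l\bigr)^{-\gamma}.
\]
Thus $\phi$ is $x$ with row $l$ multiplied by $\theta$. Move by $\sigma_ls$ times the given direction. Using $\kappa(1-\gamma)=\gamma$, we obtain
\[
\begin{array}{lccc}
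\text{direction}&\text{number}&\theta&\text{coefficient of }s^2\\ \hline
F_H(v_lq_l^\top)&1&(1+s)^{-\gamma}&\gamma(1+\gamma)/2\\
F_H(v_lq_j^\top),\ j>d&n-r&(1+s^2)^{-\gamma/2}&-\gamma/2\\
F_W(v_lq_l^\top)&1&(1+\kappa s)^{1-\gamma}&-\kappa\gamma^2/2\\
F_W(v_iq_l^\top),\ i>d&m-r+1&(1+\kappa^2s^2)^{(1-\gamma)/2}&\kappa\gamma/2
\end{array}
\]
The coefficients add up to
\[
\tfrac\gamma2\bigl[2\gamma-(n-r-1)+\kappa(m-r)\bigr]=-\gamma^2(\beta-r-1).
\]
Row $l$ of $x$ is multiplied by this number divided by $\sigma_l^2$, which is \eqref{eq:second}.
\end{proof}

The residual $R$ has disappeared from \eqref{eq:second}. This is why the exponent is the same for exact and for noisy data.

\subsection{The long-run law}
Put $k(t)=\lfloor t/(\tau\gamma^2\eta^2)\rfloor$. The limit equation on $D$ is
\begin{equation}\label{eq:sde}
dx=-(\beta-r-1)S^{-1}x\,dt+\sqrt2\,d\mathcal B\,G(x)^{1/2}+\sum_a\nu_a(x)\,d\ell_a ,
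\end{equation}
where $\mathcal B$ is a $d\times r$ matrix Brownian motion.

\begin{theorem}[Long-run law]\label{thm:law}
Let Assumptions~\ref{ass:data} and~\ref{ass:oracle} hold, and fix $\kappa>0$. Let $u_0$ be admissible with limit $\iota(x_0)$, and let $D_0$ be the component of $D$ that contains $x_0$. Suppose that $\vol^{-\beta}$ is integrable on $D_0$; this holds if $\beta\ge2r-1$ or $D_0$ is bounded. Then:
\begin{enumerate}
\item[(i)] Equation \eqref{eq:sde} has a unique nonexplosive solution $x_t$ from $x_0$. As $\eta\to0$, the process $u_{k(t)}$ converges in law to $\iota(x_t)$, uniformly on compact subintervals of $(0,\infty)$.
\item[(ii)] As $t\to\infty$, the law of $x_t$ converges in total variation to the probability measure $\pi_\beta$ on $D_0$ that is proportional to $\vol(x)^{-\beta}dx$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two sufficient conditions for integrability follow from Lemma~\ref{lem:geometry}(ii) and (iv).

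\emph{Step 1: the diffusion limit.} Start at the index $k_\eta$ of Lemma~\ref{lem:stay}, and stop at the exit from a compact set. By that lemma we may also stop when $L-L^*$ exceeds a suitable deterministic $o(1)$, at the cost of an event of vanishing probability. Then $x^{(k)}=\phi(u_k)$ is defined and $u_k=\iota(x^{(k)})+o(1)$. In particular, $f_H(u_k)$ and $f_W(u_k)$ are $o(1)$.

Put $\xi_k=\xi_k^H+\xi_k^W$. Expanding $f_W(u_{k+1/2})$ in \eqref{eq:steps} gives
\[
u_{k+1}-u_k=\eta f+\eta\xi_k+\eta^2Df_W\,\xi_k^H+\sum_a\lambda_{k,a}\bigl(\grad c_a+O(\eta)\bigr)+o(\eta^2),
\]
with all functions evaluated at $u_k$. Now apply Taylor's formula to $\phi$, and use $D\phi\,f=0$ and \eqref{eq:first}. Second-order terms that contain a multiplier are $O(\eta\sum_a\lambda_{k,a})$, so we include them in the last sum below:
\begin{equation}\label{eq:expand}
x^{(k+1)}-x^{(k)}=\eta D\phi\,\xi_k+\tfrac12\eta^2D^2\phi[\xi_k,\xi_k]+\eta^2D\phi\,Df_W\,\xi_k^H
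+\sum_a\gamma\lambda_{k,a}\bigl(\nu_a(x^{(k)})+o(1)\bigr)+o(\eta^2).
\end{equation}
Feasibility of $u_k$ gives $c_a(x^{(k)})\ge-o(1)$. Complementarity gives $c_a(x^{(k+1)})\le o(1)$ when $\lambda_{k,a}>0$. So the interpolated sequence is an $o(1)$-reflection of the partial sums of the other terms.

The vectors $\xi_k^H$ and $\xi_k^W$ are conditionally uncorrelated. By balance and $F_HR=F_WR=0$, their conditional covariances are, up to $o(1)$, those of $F_HN$ and $F_WN$ for a centered $N$ with covariance $\tau I$.

By \eqref{eq:first}, the first term of \eqref{eq:expand} is a martingale difference of size $O(\eta)$ with conditional covariance $\tau\gamma^2\eta^2(2\Gamma+o(1))$. By \eqref{eq:second}, the second term has conditional mean
\[
\tau\gamma^2\eta^2\bigl(-(\beta-r-1)S^{-1}x^{(k)}+o(1)\bigr).
\]
Its centered part and the third term are martingale differences of size $O(\eta^2)$. Their sums over $O(\eta^{-2})$ steps vanish by Doob's inequality.

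Thus Lemma~\ref{lem:stable} applies, and \eqref{eq:sde} has a unique solution up to explosion. The same is true from every $x\in D$, because $\iota(x)$ is admissible. Since $\eta^2k_\eta\to0$, part (i) follows once explosion is excluded.

\emph{Step 2: the generator.} Write $\rho=\vol^{-\beta}$. The formula for $G$ gives
\[
\sum_{l=1}^r\frac{\partial G_{ll'}}{\partial x_{il}}=(r+1)(S^{-1}x)_{il'} .
\]
The gradient of $\log\vol$ consists of the first $d$ rows of $\tilde x^{-\top}$, and $G=\tilde x^\top\operatorname{diag}(S,n)^{-1}\tilde x$. Hence
\begin{equation}\label{eq:gradvol}
\Gamma\nabla\log\vol=S^{-1}x .
\end{equation}
These two identities show that the generator of \eqref{eq:sde} in $D^\circ$ is $\rho^{-1}\operatorname{div}(\rho\Gamma\nabla\,\cdot\,)$. The reflection directions $\nu_a$ are conormal for this operator.

\emph{Step 3: invariance and nonexplosion.} Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define
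\[
\psi_\eps=\mathbb I_{D_0}\,\chi(2-\eps\|x\|_F^2)\prod_a\chi(c_a/\eps).
\]
This function is smooth and has compact support in $D_0\cap D^\circ$. Consider the diffusion on $\{\psi_\eps>0\}$ with generator $(\rho\psi_\eps^2)^{-1}\operatorname{div}(\rho\psi_\eps^2\Gamma\nabla\,\cdot\,)$. It is symmetric with respect to $\rho\psi_\eps^2\,dx$.

The compactly supported functions $\chi(j\psi_\eps)$ tend to $1$ on this set as $j\to\infty$. Their Dirichlet energies are at most $C\int_{\{0<\psi_\eps\le1/j\}}|\nabla\psi_\eps|^2\rho\,dx$, which tends to zero. By the recurrence criterion of \cite[Section 1.6]{FOT}, the diffusion is conservative. It therefore has a stationary reversible version $x^\eps$, whose marginal law is proportional to $\rho\psi_\eps^2$ and tends to $\pi_\beta$.

On a fixed compact set and for small $\eps$, the additional drift is
\[
2\Gamma\nabla\log\psi_\eps=\sum_a\frac{2\chi'(c_a/\eps)}{\eps\,\chi(c_a/\eps)}\,\nu_a .
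\]
The coefficients are nonnegative and vanish for $c_a\ge\eps$. So $x^\eps$ satisfies the hypotheses of Lemma~\ref{lem:stable} for \eqref{eq:sde}.

For $g=\log(1+\|x\|_F^2)$, the function $\ip{\Gamma\nabla g}{\nabla g}$ is bounded. By reversibility, $g(x^\eps_t)-g(x^\eps_0)$ is half the difference of a forward and a backward martingale increment (the Lyons--Zheng decomposition \cite[Section 5.7]{FOT}). Their brackets on $[0,T]$ are at most $CT$. Hence
\[
\EE\sup_{t\le T}|g(x^\eps_t)-g(x^\eps_0)|^2\le C'T
\]
uniformly in $\eps$. By Lemmas~\ref{lem:geometry}(ii) and~\ref{lem:stable}, the solution of \eqref{eq:sde} with initial law $\pi_\beta$ does not explode and is stationary.

\emph{Step 4: convergence from every point.} Uniqueness in law makes the solution a Markov process. Let $P_t$ be its transition kernel on $D_0$. The process killed on leaving $D^\circ$ is an elliptic diffusion with smooth coefficients. It has a strictly positive density on the connected open set $D_0\cap D^\circ$.

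The process spends zero time outside $D^\circ$. Indeed, the occupation formula gives $\int\mathbb I_{\{c_a(x_t)=0\}}\,d[c_a(x)]_t=0$, and the bracket has density $2\ip{\Gamma\nabla c_a}{\nabla c_a}$, which is positive on $\{c_a=0\}$ by MFCQ.

Fix a Lebesgue-null set $A$. Let $h_t(x)$ be the probability that the solution from $x$ explodes by time $t$ or has $x_t\in A$. Step 3 gives $h_t=0$ almost everywhere, for each $t$.

For $x\in D_0\cap D^\circ$, apply the Markov property at a time $s<t$. The killed process has a density, so $h_t(x)$ is at most the probability of leaving $D^\circ$ or exploding by time $s$. Letting $s\to0$ gives $h_t(x)=0$. For a boundary point $x$, apply the Markov property at times $s\to0$ with $P_s(x,D_0\setminus D^\circ)=0$. Again $h_t(x)=0$.

Thus there is no explosion, and every $P_t(x,\cdot)$ is absolutely continuous. Positivity of the killed density and $P_t=P_{t/2}P_{t/2}$ show that it is equivalent to $\pi_\beta$. Doob's theorem states that a Markov kernel with an invariant probability and mutually equivalent transition probabilities converges in total variation from every point \cite{KS}. Applied to $P_1$, it gives (ii), since the distance to $\pi_\beta$ is nonincreasing in $t$.
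\end{proof}

\subsection{Global volume minimization and recovery}
Let $\vol_{\min}=\min_D\vol$. For $\wl=-\infty$, this is the smallest volume of a simplex that encloses the columns of $\hat X$.

\begin{theorem}[Global volume bound]\label{thm:global}
Let $\wl=-\infty$ and $\sigma_d>\sigma_{d+1}$, and let Assumption~\ref{ass:oracle} hold. Suppose that $\alpha:=\beta-2r+1>0$. For every feasible start with $L(u_0)<L^\sharp$ and every $s>0$,
\begin{equation}\label{eq:tail}
\limsup_{t\to\infty}\ \limsup_{\eta\to0}\ \PP\Bigl(\log\frac{\vol(W_{k(t)})}{\vol_{\min}}\ge s\Bigr)
\le3\bigl(2d^2(\alpha+1)\bigr)^{dr}\exp(-\alpha s).
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:admissible} and Theorem~\ref{thm:law} bound the left side by the $\pi_\beta$-probability of the same closed event. By Lemma~\ref{lem:geometry}(iii) and (iv), this is the probability that $|\det Q|\le\Delta\exp(-s)$ under the density proportional to $|\det Q|^\alpha$ on $\cP$. Here $\Delta=\max_\cP|\det|$.

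Let $Q^*$ attain this maximum. The rows of $Q\in\cP$ have a fixed sum, so the determinant has degree at most $d$ along each segment of $\cP$. Markov's inequality states that a polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$. Put $\delta=1/(2d^2(\alpha+1))$. On the set $Q^*+\delta(\cP-Q^*)$, we obtain $|\det Q|\ge\Delta\alpha/(\alpha+1)$, and hence $|\det Q|^\alpha\ge\Delta^\alpha/3$.

The normalizing integral is therefore at least $\delta^{dr}|\cP|\Delta^\alpha/3$. The integral over the event is at most $|\cP|\Delta^\alpha\exp(-\alpha s)$. Their ratio gives \eqref{eq:tail}.
\end{proof}

As an example, take the dimensions and stepsize ratio of the hyperspectral test in \cite{LDY}: $m=159$, $n=2500$, $r=3$ and $\kappa=0.1$. Then $\alpha>13640$. The bound puts the limiting volume of Algorithm~\ref{alg} within $0.6\%$ of the global minimum with probability at least $0.99$.

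Suppose now that $\hat X=W^\star H^\star$ with $H^\star$ column-stochastic, and put
\[
\err(W,H)=\min_{\Pi\text{ permutation}}\bigl(\|W\Pi-W^\star\|_F+\|\Pi^\top H-H^\star\|_F\bigr).
\]
The matrix $H^\star$ is \emph{sufficiently scattered} if $y^\top H^\star\ge0$ implies $\|y\|_2\le\one^\top y$, with equality only for multiples of the unit vectors $e_l$. This is the dual form of the usual definition \cite{Gillis,BGS}.

\begin{corollary}[Recovery]\label{cor:recovery}
Let $\wl=-\infty$, $\sigma_d>\sigma_{d+1}$ and $n\ge r+2$, and let Assumption~\ref{ass:oracle} hold. If $H^\star$ is sufficiently scattered, then for every feasible start with $L(u_0)<L^\sharp$ and every $\eps>0$,
\[
\lim_{\kappa\to0}\ \limsup_{t\to\infty}\ \limsup_{\eta\to0}\ \PP\bigl(\err(u_{k(t)})\ge\eps\bigr)=0 .
\]
\end{corollary}

\begin{proof}
We recall the identifiability argument of \cite{FMHS}. An optimal pair has $H=UH^\star$ with $\one^\top U=\one^\top$, and $\vol(W)=\vol(W^\star)/|\det U|$. The rows $y_l$ of $U$ satisfy $\|y_l\|_2\le\one^\top y_l$, and the right sides add up to $r$. Hadamard's inequality and the arithmetic--geometric mean inequality give $|\det U|\le1$, with equality only for a permutation matrix.

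Sublevel sets of $\vol$ in $D$ are compact by Lemma~\ref{lem:geometry}(iv). So $\err\ge\eps$ implies $\log(\vol/\vol_{\min})\ge s$ on $D$, for some $s>0$. By \eqref{eq:beta2}, $\alpha\to\infty$ as $\kappa\to0$. The bound on $\pi_\beta$ in the proof of Theorem~\ref{thm:global} finishes the proof.
\end{proof}

With a finite floor, Theorem~\ref{thm:law} gives the same selection within $D_0$. This set is the closure of its interior, so Laplace's method shows that $\pi_\beta$ concentrates on its minimum-volume points as $\beta\to\infty$. If $D_0$ is bounded and $m>r$, then $\beta\to-\infty$ as $\kappa\to\infty$, and $\pi_\beta$ concentrates on the \emph{maximum}-volume points. The stepsize ratio alone switches between the two principles.

\subsection{A time bound in the separable case}
Theorem~\ref{thm:global} does not say how large $t$ must be, and crossing a barrier between local minima can be slow. When no barrier has to be crossed, we can bound the time.

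\begin{proposition}[Separable data]\label{prop:separable}
Let $\wl=-\infty$, $\sigma_d>\sigma_{d+1}$ and $n\ge r+2$, and let Assumption~\ref{ass:oracle} hold. Suppose that $e_1,\dots,e_r$ are among the columns of $H^\star$. Let $u_0\in\iota(D)$ satisfy $\vol(W_0)<2\vol(W^\star)$. There is $T>0$, independent of $\eps$, such that for $k=\lfloor T/(\tau\eta_H\eta_W)\rfloor$ and every $\eps>0$,
\[
\lim_{\kappa\to0}\ \limsup_{\eta\to0}\ \PP\bigl(\err(u_k)\ge\eps\bigr)=0 .
\]
\end{proposition}

\begin{proof}
Use the time $s=\beta t$ in \eqref{eq:sde} and let $\kappa\to0$. By Lemma~\ref{lem:stable} and \eqref{eq:gradvol}, the solution converges to the projected gradient flow of $\log\vol$ in the metric $\Gamma^{-1}$. The index $k$ corresponds to $s\to T(n-r-1)/2$. Along this flow, complementarity gives, almost everywhere,
\[
\frac{d}{ds}\log\vol=-|\dot x|^2,\qquad \ip{\dot x}{\zeta}\ge-D\log\vol\,[\zeta]\quad\text{for every feasible direction }\zeta ,
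\]
with norm and inner product in that metric. In particular, the flow stays in a compact set.

Write $H=UH^\star$. Feasibility means that $U$ is column-stochastic. Along the flow, $|\det U|\ge\Delta_0:=\vol(W^\star)/\vol(W_0)>1/2$. If $U$ is not a permutation matrix, some column is not a unit vector.

The absolute values of the cofactors of this column add up to at most $1$. Indeed, their sum is convex in each of the other columns, and is at most $1$ when these are unit vectors. Multiply the cofactors by the sign of $\det U$. Since $|\det U|$ is a convex combination of them, the largest is at least $\Delta_0$, and all others are at most $1-\Delta_0$.

Moving mass in this column to the entry with the largest cofactor is feasible, and increases $|\det U|$ at rate at least $2\Delta_0-1$. Hence $|\dot x|$ is bounded below until $U$ is a permutation matrix. This happens in finite time, and the flow then stays there.
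\end{proof}

\section{Conclusion}
For a scaled row-action method with a balanced oracle, the noise of a constant stepsize acts as a volume regularizer. In the small-stepsize limit its long-run effect is the power law \eqref{eq:beta}. For free $W$, this gives global volume minimization and, for sufficiently scattered data, identification of the factors.

Three questions remain open. The first is to obtain bounds at a fixed stepsize, together with mixing times under structural assumptions on the data. The second is to quantify the effect of unbalanced noise, such as plain uniform sampling of a fixed noisy matrix. The third is to find the selection rule of the entropic geometry, which lacks the affine invariance used in Lemma~\ref{lem:coeff}.

\appendix
\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}
\emph{(i)} For $\wl=-\infty$, every large enough simplex around the origin belongs to $D$. Put $\bar h=H\one/n$. On $D$ we have $\bar h>0$, because $H\ge0$ has no zero row. Dilating $x$ by $s$ replaces $H$ by $\bar h\one^\top+(H-\bar h\one^\top)/s$. So every zero entry of $H$ has a positive derivative, and MFCQ holds.

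For finite floors we use the standard semialgebraic argument. If MFCQ fails at $x$, Gordan's alternative gives nonzero weights $\lambda_a\ge0$ on the active constraints with $\sum_a\lambda_a\nabla c_a=0$. By the dilation argument, the weights on the constraints for $W$ have a positive sum, which we normalize to $1$. The set of such triples $(x,\wl,\lambda)$ is semialgebraic. It has finitely many components, each connected by piecewise smooth paths. Along such a path, $\lambda_a\dot c_a=0$ for each $a$, because $c_a\ge0$ is at its minimum when $\lambda_a>0$. Summing over $a$ gives $\dot{\wl}=0$. So $\wl$ takes finitely many values.

\emph{(ii)} Enclosing the columns of $Y$ is a closed condition that bounds the volume from below. This gives compactness. Near a point of $D$, all active constraints increase strictly in the MFCQ direction. So in a small cylinder, $D$ is the epigraph of a continuous function and $D^\circ$ is its strict epigraph. The latter is connected, dense and of full measure in the former. Therefore the closures in $D$ of the components of $D^\circ$ are relatively open and disjoint, and they are the components of $D$.

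\emph{(iii)} Each $x\in D$ has the origin in its interior, since $x\bar h=0$. Simplices with this property and a given sign of $\det\tilde x$ are parametrized by the edge matrix $A=(x_l-x_r)_{l\le d}$ and by $\bar h$, where $x_l$ is column $l$. They form a connected set. Join two points of $D$ with the same sign by a path in this set. A large dilation moves the whole path into $D$, and the endpoints stay in $D$ while they are dilated. Swapping two columns changes the sign.

\emph{(iv)} The description of $\cP$ follows from $H=Q\tilde Y$. It is bounded because $H$ is column-stochastic and $\tilde Y$ has rank $r$. The first $d$ rows of $Q$ are $(A^{-1},-A^{-1}x_r)$, and $|\det Q|=|\det A|^{-1}$. Inverting $A$ contributes the Jacobian $|\det Q|^{-2d}$, and the last column contributes $|\det Q|^{-1}$. Finally, $2d+1=2r-1$.\qed

\section{Proofs for reflected paths}\label{app:reflect}
\subsection{Proof of Lemma~\ref{lem:osc}}
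By MFCQ and compactness, there is $C$ such that the following holds for all small $\varrho>0$. If $x'\in K$ and $\min_ac_a(x')\ge-\varrho$, there is a vector $v$ with $|v|\le C$ and $\ip{v}{\nu_a(x'')}\ge2$ whenever $x''\in K$, $|x''-x'|\le2\varrho$ and $c_a(x'')\le\varrho$. Choose $v$ for $x'=x(s)$, and take $\delta\le\varrho$ small.

Let $t_1$ be the first time at which $|x-x(s)|\ge\varrho$, or $t$ if there is none. Put
\[
\Delta=\sup_{[s,t_1]}|x-x(s)|\le2\varrho,\qquad \Lambda=\sum_a\bigl(\ell_a(t_1)-\ell_a(s)\bigr),\qquad w=x-x(s)-(y-y(s)).
\]
Since $dw=\sum_a\nu_a'\,d\ell_a$, pairing with $v$ gives $\Lambda\le C(\Delta+\omega)$.

Let $J=\Gamma(x(s))^{-1}$. For $d\ell_a$-almost every time in $(s,t_1]$, we have $J\nu_a'=\nabla c_a(x)+O(\Delta+\eps)$. Taylor's formula, which holds with a uniform constant for all pairs of points in $K$, gives
\[
\ip{w}{J\nu_a'}\le c_a(x)-c_a(x(s))+C(\omega+\Delta^2)\le C'(\omega+\Delta^2).
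\]
A right-continuous path of finite variation that starts at zero satisfies $\ip{Jw}{w}\le2\int\ip{Jw}{dw}$. Therefore
\[
\Delta^2\le C\omega^2+C(\omega+\Delta^2)(\Delta+\omega).
\]
The constants do not depend on $\varrho$. For small $\varrho$, the terms containing $\Delta^2$ on the right can be absorbed, and $\Delta\le C\omega$. For small $\delta$ this is less than $\varrho$, so $t_1=t$. This proves the bound.

The bound gives asymptotic equicontinuity of $(x,\ell)$, and hence a uniformly convergent subsequence. The integrals $\int\nu_a'\,d\ell_a$ converge along it. The inequality $\int_0^Tc_a(x)_+\,d\ell_a\le\eps\,\ell_a(T)$ gives complementarity in the limit.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}
Let $x$ and $x'$ be two solutions with the same initial point and Brownian motion, stopped at the exit from a compact set. Put $\Psi=\ip{\Gamma(x)^{-1}(x-x')}{x-x'}$. When $\ell_a$ increases, $c_a(x)=0\le c_a(x')$, so
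\[
\ip{\nabla c_a(x)}{x-x'}\le C|x-x'|^2 .
\]
The same holds with $x$ and $x'$ exchanged. All other finite-variation terms in It\^o's formula for $\Psi$ are $O(|x-x'|^2)$ times $dA$, where $A_t=t+\sum_a(\ell_a(t)+\ell_a'(t))$. Hence $\exp(-CA_t)\Psi_t$ is a nonnegative local supermartingale that starts at zero, and $x=x'$. The Yamada--Watanabe argument \cite{Kurtz} gives uniqueness in law.

Now stop $x^j$ at the exit from a compact set $K$. The driving paths are tight with continuous limits, because their drifts and brackets are asymptotically Lipschitz and their jumps vanish \cite[Chapter VI]{JS}. By Lemma~\ref{lem:osc}, the same is true of $(x^j,\ell^j)$.

Consider a subsequential limit, up to its exit from the interior of $K$. The limit of $M^j$ is a continuous martingale with bracket $\int\Sigma\Sigma^\top(x)\,dt$. It can therefore be written as $\int\Sigma(x)\,d\mathcal B$, possibly on a larger probability space. So the limit solves \eqref{eq:rsde} up to that time. Uniqueness makes these limits consistent as $K$ exhausts $O$. The last two assertions follow from the portmanteau theorem.\qed

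\section{Proofs for the fitting phase}\label{app:fit}
\subsection{Proof of Proposition~\ref{prop:admissible}}
Let $\cZ$ be the manifold of $m\times n$ matrices whose columns span an affine space of dimension $d$. The map $u\mapsto Z=WH$ is a submersion from $\cU$ onto $\cZ$. After separating the mean column, minimizing $L$ on $\cZ$ is the Eckart--Young problem of rank $d$.

The minimizer $\hat X$ is nondegenerate, with Hessian at least $1-\sigma_{d+1}/\sigma_d$. Any other critical point retains a different set of singular triples, and so has $L\ge L^\sharp$. Matrices of lower affine dimension also have $L\ge L^\sharp$. Thus, for $L_0<L^\sharp$, the set $\{L\le L_0\}$ is compact in $\cZ$ and contains one critical point. The quantity $|f|_u^2=\|P_uE\|_F^2+\kappa\|EH^\dagger H\|_F^2$ is comparable to the squared gradient of $L$ on $\cZ$. It follows that
\begin{equation}\label{eq:PL}
L-L^*\le C|f|_u^2\qquad\text{whenever }L\le L_0 .
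\end{equation}

Along \eqref{eq:flow}, complementarity gives $\dot\ell_a\,Dc_a[\dot u]=0$ almost everywhere, so $\dot L=-|\dot u|_u^2$. For a matrix $\Xi$ with $\one^\top\Xi=0$, the direction $\zeta=(W\Xi,-\Xi H)$ preserves $WH$ to first order. Hence $\ip{f}{\zeta}_u=0$ and $\ip{\dot u}{\zeta}_u=\sum_a\dot\ell_a\,Dc_a[\zeta]$. Suppose that we can choose $\Xi$ so that
\begin{equation}\label{eq:cq}
|\zeta|_u\le C,\qquad |\grad c_a|_u\le C\,Dc_a[\zeta]\quad\text{for all active }a .
\end{equation}
Then the sum in \eqref{eq:flow} has norm at most $C^2|\dot u|_u$, and so $|f|_u\le(1+C^2)|\dot u|_u$. With \eqref{eq:PL}, this gives
\begin{equation}\label{eq:length}
\dot L\le-c(L-L^*),\qquad \frac{d}{ds}\sqrt{L-L^*}\le-c|\dot u|_u .
\end{equation}

All tangent vectors of $\cM$ have the form $\zeta$. So MFCQ at a point of $\iota(D)$ provides a fixed $\Xi$ for which \eqref{eq:cq} holds nearby. By \eqref{eq:length}, a flow that starts close enough has small length, stays in this neighborhood, and converges to $\iota(D)$.

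Now let $\wl=-\infty$ and $L(u_0)<L^\sharp$. Take $\Xi=I-\bar h\one^\top$, and let $Z_0=Z-Z\one\one^\top/n$. Then $|\zeta|_u^2=\gamma^{-1}\|Z_0\|_F^2$ is bounded, and an active entry $H_{lj}$ has derivative $\bar h_l$ in the direction $\zeta$.

Let $b_l$ be the vector in the range of $P_u$ with $b_l^\top Wh=h_l$ whenever $\one^\top h=0$. Then $|\grad H_{lj}|_u=\|b_l\|_2$, and
\[
\sigma_d(Z_0)\|b_l\|_2\le\|b_l^\top Z_0\|_2=\|H_{l,:}-\bar h_l\one^\top\|_2\le n\bar h_l .
\]
Since $\sigma_d(Z_0)$ is bounded below on the sublevel set, \eqref{eq:cq} holds uniformly there. Thus the flow has finite length.

It remains to show that it stays in a compact subset of $\cU$. From $\tilde Z=\tilde WH$ and the lower bound on $\sigma_r(\tilde Z)$, we get $\|H^\dagger\|\le C(1+\|W\|_F)$. Hence $\|\dot W\|_F\le C(1+\|W\|_F)|\dot u|_u$, and $W$ is bounded by Gronwall's inequality. The matrix $H$ is column-stochastic, and $Z$ stays in a compact subset of $\cZ$. So the flow exists for all time and converges to a point of $\iota(D)$.\qed

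\subsection{Proof of Lemma~\ref{lem:stay}}
On the time scale $s=k\eta$ and within a compact set, \eqref{eq:steps} shows that the iterates form an $O(\eta)$-reflection of
\[
u_0+\int f(u)\,ds+\eta\sum_k\xi_k+O(\eta(1+s)).
\]
By Lemma~\ref{lem:stable}, $u_{\lfloor s/\eta\rfloor}$ converges in probability to the solution of \eqref{eq:flow} for every $s$. Letting $s$ grow slowly as $\eta\to0$ gives $k_\eta$.

For the second assertion, stop the martingale at the exit from $K$. By Azuma's inequality, the sum of $\eta\xi_k$ over a given window of at most $1/\eta$ steps exceeds $\eta^{1/3}$ in norm with probability at most $C\exp(-c\eta^{-1/3})$. There are $O(\eta^{-3})$ such windows. So with probability tending to one, none of these sums exceeds $\eta^{1/3}$. We work on this event.

Take $\delta>0$ so small that all feasible points of $K$ with $L\le L^*+2\delta$ lie in the neighborhoods of Proposition~\ref{prop:admissible}. Suppose that, along a sequence $\eta\to0$, there are outcomes for which $L-L^*$ rises from below $\delta$ to above $2\delta$. Consider the segment that starts at the last index before this rise with $L-L^*\le\delta$. The steps are $O(\eta)$, so the rise takes at least $s_0/\eta$ steps, for some fixed $s_0\in(0,1)$.

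By Lemma~\ref{lem:osc}, a subsequence of these segments converges to a solution of \eqref{eq:flow} on $[0,s_0]$. This solution starts at $L-L^*=\delta$ and never goes below that level. This contradicts $\dot L\le-c(L-L^*)$. Since $\delta$ is arbitrarily small, the lemma follows.\qed

\begin{thebibliography}{99}\small
\bibitem{BGS} G. Barbarino, N. Gillis, and S. Saha, \emph{Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition}, arXiv:2511.04291.
\bibitem{Craig} M. D. Craig, \emph{Minimum-volume transforms for remotely sensed data}, IEEE Trans. Geosci. Remote Sens., 32 (1994).
\bibitem{Dobigeon} N. Dobigeon, S. Moussaoui, M. Coulon, J.-Y. Tourneret, and A. O. Hero, \emph{Joint Bayesian endmember extraction and linear unmixing for hyperspectral imagery}, IEEE Trans. Signal Process., 57 (2009).
\bibitem{Falconer} K. J. Falconer, \emph{Differentiation of the limit mapping in a dynamical system}, J. London Math. Soc., 27 (1983).
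\bibitem{FMHS} X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, \emph{Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain}, IEEE Trans. Signal Process., 63 (2015).
\bibitem{FOT} M. Fukushima, Y. Oshima, and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed., De Gruyter, 2011.
\bibitem{Gillis} N. Gillis, \emph{Nonnegative Matrix Factorization}, SIAM, 2020.
\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{Katz} G. S. Katzenberger, \emph{Solutions of a stochastic differential equation forced onto a manifold by a large drift}, Ann. Probab., 19 (1991).
\bibitem{KS} A. Kulik and M. Scheutzow, \emph{A coupling approach to Doob's theorem}, Rend. Lincei Mat. Appl., 26 (2015).
\bibitem{Kurtz} T. G. Kurtz, \emph{The Yamada--Watanabe--Engelbert theorem for general stochastic equations and inequalities}, Electron. J. Probab., 12 (2007).
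\bibitem{LDY} V. Leplat, Z. Dong, and J. Yin, \emph{A unified framework for randomized row-action methods for structured data fitting and constraint geometry}, arXiv:2610.14764.
\bibitem{LGZ} J. Li, Y. Guo, and Z. Zeng, \emph{Scalable minimum-volume simplex estimation with non-asymptotic analysis}, arXiv:2609.25576.
\bibitem{LWA} Z. Li, T. Wang, and S. Arora, \emph{What happens after SGD reaches zero loss? A mathematical framework}, arXiv:2110.06914.
\bibitem{Lin} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, \emph{Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case}, IEEE Trans. Geosci. Remote Sens., 53 (2015).
\bibitem{LS} P.-L. Lions and A.-S. Sznitman, \emph{Stochastic differential equations with reflecting boundary conditions}, Comm. Pure Appl. Math., 37 (1984).
\bibitem{MSV} G. Menon, A. J. Stromme, and A. Vacher, \emph{On the implicit regularization of Langevin dynamics with projected noise}, arXiv:2602.12257.
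\bibitem{MS} B. Mishra and R. Sepulchre, \emph{Scaled stochastic gradient descent for low-rank matrix completion}, IEEE Conference on Decision and Control, 2016.
\bibitem{Needell} D. Needell, \emph{Randomized Kaczmarz solver for noisy linear systems}, BIT, 50 (2010).
\bibitem{Packer} A. Packer, \emph{NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes}, Discrete Comput. Geom., 28 (2002).
\bibitem{QCH} Q. Qi, Z. Chen, and P. G. M. van der Heijden, \emph{Identification of NMF by choosing maximum-volume basis vectors}, arXiv:2603.24227.
\bibitem{Saisho} Y. Saisho, \emph{Stochastic differential equations for multi-dimensional domain with reflecting boundary}, Probab. Theory Related Fields, 74 (1987).
\bibitem{SSP} A. Shalova, A. Schlichting, and M. Peletier, \emph{Singular-limit analysis of gradient descent with noise injection}, arXiv:2404.12293.
\bibitem{TMC} T. Tong, C. Ma, and Y. Chi, \emph{Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent}, J. Mach. Learn. Res., 22 (2021).
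\bibitem{PRISM} R. Wu, W.-K. Ma, Y. Li, A. M.-C. So, and N. D. Sidiropoulos, \emph{Probabilistic simplex component analysis}, arXiv:2103.10027.
\bibitem{Ziyin} L. Ziyin, M. Wang, H. Li, and L. Wu, \emph{Parameter symmetry and noise equilibrium of stochastic gradient descent}, arXiv:2402.07193.
\end{thebibliography}

\end{document}
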